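# The Exact Cost of Full Robustness in Normal Regression with a Noninformatively Right-Censored or Missing Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

With a right-censored covariate, the complete case estimator needs no model for the covariate or censoring distribution, while its more efficient competitors specify or estimate nuisance distributions. We determine how much efficiency is available when both distributions may vary arbitrarily with the fully observed covariates $Z$. We assume normal errors, bounded covariates, bounded nuisance densities, identification from the complete cases, and censoring or missingness that is noninformative given $Z$. We construct an estimator that is asymptotically normal uniformly over the nuisance distributions and is asymptotically never less efficient than the complete case estimator.

Suppose also that the mean has nonzero slope in the incomplete covariate, that the nuisance densities and probabilities are bounded below, and that the design converges. The estimator is then locally asymptotically minimax. Each of $k$ subjects sharing a value of $Z$ contributes an information $\mathcal I_k$. It increases strictly from the complete case information at $k=1$ to the semiparametric bound at $k=\infty$, with a gap of exact order $1/k$. Under random sampling, full robustness therefore costs nothing when $Z$ is discrete, while the complete case estimator is minimax when $Z$ is continuous. Two tuning components of the optimal estimator are shown to exist but are not given explicitly.

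**Some Key Words:** censored covariate; incidental parameters; local asymptotic minimax; missing data; robustness; statistical efficiency

**Short title:** The cost of full robustness

## 1 Introduction

Studies of Huntington disease relate a patient's symptoms to the time remaining until diagnosis. Most participants leave before being diagnosed, so this covariate is usually right-censored: the rate was 83% in the analysis of Vazquez et al. (2024). Dropping these participants is wasteful. Keeping them seems to require knowing how the time of diagnosis, or the time of study exit, depends on the other covariates.

Vazquez et al. (2024) described this tension for six estimators. By their Theorem 1, the complete case (CC) and inverse probability weighting (IPW) estimators tolerate any misspecification of the nuisance distributions. We call this property *full robustness*. Maximum likelihood lacks it. So do their three augmented estimators: the augmented CC estimator of Bartlett et al. (2014), a modified version of it (MACC), and the augmented IPW estimator (AIPW). Their Theorem 2 compares the six variances.

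Later work eased the tension without removing it. Under noninformative censoring, Lee et al. (2024) derived the semiparametric efficiency bound and an estimator that can attain it. That estimator needs either one correct working model or nonparametric estimates of the nuisance distributions. Zhang et al. (2025) obtained a fully robust estimator from functions with mean zero given the covariates and the censoring time. Under our conditions, such functions carry no more information than the complete cases (Section S.3.3).

This leaves a question: what is the smallest variance that a fully robust estimator can have? We answer it for normal regression with noninformative censoring or missingness, under the conditions in Section 2. The answer depends on how many subjects share each value of the fully observed covariates.

We first build an augmented estimator that compares such subjects with one another (Sections 3 and 4). We then prove three results (Section 5).

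- The estimator is fully robust, uniformly, and its asymptotic variance never exceeds that of the CC estimator.
- It attains a local minimax bound that applies to all estimators. This holds even when the groups of tied subjects stay small, so that no nuisance distribution can be estimated consistently.
- The bound moves strictly, and at an exact rate, from the CC variance to the bound of Lee et al. (2024) as the groups grow.

Several ideas come from elsewhere. Group-specific distributions are incidental parameters (Neyman and Scott, 1948), and treating them as random goes back to Kiefer and Wolfowitz (1956). Projecting a score onto all exactly unbiased functions is functional differencing (Bonhomme, 2012; Bonhomme et al., 2026). Many small covariate cells were studied by Angrist and Hahn (2004) and Zeng et al. (2024) for treatment effects, and by Rathouz (2003) for missing covariates. Our contribution is to analyze this projection for censored and missing covariates and to attain the resulting bound.

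## 2 Framework for right-censoring and missingness

### 2.1 Notation and assumptions

Let $X\in(0,1]$ be the covariate, $C\in[0,1]$ the censoring time, and $Z$ the fully observed covariates. We assume
$$
Y\mid X,C,Z\sim \text{Normal}\{m(X,Z;\beta),\sigma^2\},\qquad X\perp\!\!\!\perp C\mid Z. \tag{1}
$$
We observe $Z$ and $O=(Y,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=1(X\le C)$. The target is $\theta=(\beta^T,\sigma)^T$. The missing covariate problem is the case $C\in\{0,1\}$, in which $\Delta$ indicates that $X$ is observed.

We condition on the values $z_1,\dots,z_n$ of $Z$, and subjects are independent. The nuisance parameter is the map $z\mapsto\eta_z=(F_z,G_z)$, the laws of $X$ and $C$ given $Z=z$. No smoothness in $z$ is assumed. A *stratum* is the set of all subjects with a given value of $z$, and $k_i$ is the size of the stratum of subject $i$.

Let $\mathcal H(M)$ be the set of pairs $(F,G)$ in which $F$ has a density bounded by $M$, and

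- in the right-censored problem, $G$ has a density bounded by $M$ on $[0,1)$ and its remaining mass at $1$;
- in the missing problem, $G$ is supported on $\{0,1\}$.

Put $\mathcal H=\bigcup_M\mathcal H(M)$, with the total variation metric. For robustness we use three conditions.

**(A1)** $z$ lies in a compact set $\mathcal Z\subset\mathbb R^d$, and $\theta\in\Theta=\mathcal B\times[\sigma_-,\sigma_+]$ with $\mathcal B$ compact and convex and $\sigma_->0$. The function $m$, its derivative $\partial_xm$, and its $\beta$-derivatives up to order three are continuous on $[0,1]\times\mathcal Z\times\mathcal B$.

**(A2)** $\eta_z\in\mathcal H(M)$ for all $z$.

**(A3)** $\theta$ is at distance at least $1/M$ from the boundary of $\Theta$, and for all $\beta,\beta'\in\mathcal B$,
$$
n^{-1}\sum_i E[\Delta_i\{m(X_i,z_i;\beta')-m(X_i,z_i;\beta)\}^2]\ge|\beta'-\beta|^2/M .
$$

Let $\mathcal P_n(M)$ be the set of all $(\theta,\eta,z_1,\dots,z_n)$ satisfying (A2) and (A3). For efficiency at a point $(\theta_0,\eta)$ we add three more conditions.

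**(B1)** $\partial_xm(x,z;\beta_0)\ne0$ on $[0,1]\times\mathcal Z$.

**(B2)** The densities in (A2) and the mass $G_z(\{1\})$ are at least $1/M$. In the missing problem, so is $G_z(\{0\})$.

**(B3)** The empirical law of $(z_i,k_i,\eta_{z_i})$ converges weakly to the law of some $(Z,K,\eta_Z)$, where $K$ takes values in the compact space $\{1,2,\dots,\infty\}$.

Condition (B3) covers ordinary random sampling (Corollary 1). It also covers designs in which the number of strata is proportional to $n$.

We write $\phi_\sigma$ for the $\text{Normal}(0,\sigma^2)$ density and $a^{\otimes2}=aa^T$. Symmetric matrices are ordered as quadratic forms. The full-data score is $S^F=\partial_\theta\log\phi_\sigma\{Y-m(X,z;\beta)\}$, and the observed-data score is $S=E(S^F\mid O)$. Finally, $\mathcal I_{\rm CC}(z)=E\{\Delta (S^F)^{\otimes2}\mid z\}$ and $\mathcal I_{{\rm CC},n}=n^{-1}\sum_i\mathcal I_{\rm CC}(z_i)$.

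### 2.2 The information in a stratum

Fix $\theta$, $z$, and an $\eta_z$ satisfying (A2) and (B2), and let $P$ be the law of $O$. Let $\mathcal U_k$ be the set of $\psi\in L^2(P^k)$ that have mean zero when $\eta_z$ is replaced by *any* member of $\mathcal H$. With $S^{(k)}=\sum_{i\le k}S(O_i)$ and $\Pi$ denoting orthogonal projection, define
$$
\mathcal I_k(z)=k^{-1}E\{\Pi(S^{(k)}\mid\mathcal U_k)^{\otimes2}\}. \tag{2}
$$

Let $\mathcal T$ be the closure of the functions $E\{a(X)+b(C)\mid O\}$ with $a,b$ bounded and of mean zero. Put
$$
S_{\rm eff}=S-\Pi(S\mid\mathcal T),\qquad \mathcal I_\infty(z)=E(S_{\rm eff}^{\otimes2}).
$$
Then $E\{\mathcal I_\infty(Z)\}$ is the usual semiparametric information (Robins et al., 1995; Lee et al., 2024). The score $S_{\rm eff}$ is protected only against first-order changes in $\eta_z$. Members of $\mathcal U_k$ are protected against all changes.

## 3 Estimating functions that need no nuisance model

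Consider a *block* of $k$ subjects with the same $z$. Let $h$ run through a countable, uniformly dense set of compactly supported continuous functions on $[0,1]\times\mathbb R$.

### 3.1 Residual and pair functions

Define
$$
\rho_h(O)=\Delta\Big[h(W,Y)-\int h(W,y)\,\phi_\sigma\{y-m(W,z;\beta)\}\,dy\Big],
$$
$$
d_h(O_i,O_j)=(1-\Delta_i)\,1(W_i<W_j)\,\{h(W_i,Y_i)-h(W_i,Y_j)\}.
$$
The *residual functions* are $\sum_i\rho_h(O_i)$. The *pair functions* are $(k-1)^{-1}\sum_{i\ne j}d_h(O_i,O_j)$, taken to be zero if $k=1$.

The kernel $d_h$ makes a comparison of the kind used by Gehan (1965). A subject who has just been censored and a tied subject still at risk have the same outcome distribution, so $d_h$ has mean zero for every $\theta$ and $\eta$. It is correlated with the CC score, however, because subject $j$ may later be diagnosed. This correlation reduces the variance.

### 3.2 Additional functions for small strata

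The functions above suffice for large strata. Small strata need one more family.

In the missing problem, we multiply the residual and pair functions by the indicators $1(\sum_i\Delta_i=j)$, $j\ge1$.

In the right-censored problem, we change the time scale. The *standard model* on a compact interval $J$ has $Y=X+\text{Normal}(0,1)$. In it, $X$ and $C$ are independent with bounded densities on $J$, except that $C$ may also have an atom at $+\infty$. For $\kappa>1$, let $\mu$ be the measure $\phi_\kappa(y)\,dy\,dw$ times counting measure on $\mathbb R\times J\times\{0,1\}$. Let $\mathcal V(k,J,\kappa)$ be the set of $v\in L^2(\mu^k)$ with mean zero for $k$ independent draws from any law in the standard model. This space is separable and involves no unknown quantity.

For every $k$, rational $\kappa$, and $J$ with rational endpoints, fix a countable dense subset of $\mathcal V(k,J,\kappa)$. Its members give the *transported functions*
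$$
\omega(z,\theta)\;v\big[\{\pm Y_i/\sigma,\ \pm m(W_i,z;\beta)/\sigma,\ \Delta_i\}_{i\le k}\big],
$$
which are set to zero on blocks of other sizes. Here $\omega$ is continuous, with compact support in the relatively open set
$$
\{(z,\theta):\ \pm\partial_xm>0\text{ and }\pm m/\sigma\in\operatorname{int}J\text{ for all }x\in[0,1]\}.
$$
We use countably many $\omega$ with no common zero in that set.

Finally, multiply all functions in this section by all monomials in $z$, and list the results as $\psi_1,\psi_2,\dots$.

## 4 Implementing the estimator

Choose an integer $L$. A stratum of size at most $L$ is one block. A larger stratum is cut, without reference to the $O_i$, into blocks of size $L$ and at most one smaller block. For a block $b$, let $\Phi_b(\theta)$ stack the CC score $\sum_{i\in b}\Delta_iS_i^F$ on top of the $L^2$ functions $1(|b|=k)\psi_j$, for $j,k\le L$. Put $\bar\Phi=n^{-1}\sum_b\Phi_b$.

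1. Maximize the complete case likelihood over $\Theta$, and round to the grid of mesh $n^{-1/2}$. Call the result $\tilde\theta$.
2. Compute $\hat\Sigma=n^{-1}\sum_b\Phi_b(\tilde\theta)^{\otimes2}$. Let $\hat D$ have $j$th column $n^{1/2}\{\bar\Phi(\tilde\theta)-\bar\Phi(\tilde\theta+n^{-1/2}e_j)\}$, where $e_j$ is the $j$th unit vector.
3. Put $\hat\Lambda=\hat D^T(\hat\Sigma+\Gamma)^{-1}$. The matrix $\Gamma$ is diagonal, with entries $0$ for the CC score and $L^{-2}$ elsewhere.
4. Compute
$$
\hat\theta=\tilde\theta+(\hat\Lambda\hat D)^{-1}\hat\Lambda\bar\Phi(\tilde\theta),\qquad
\hat V=(\hat\Lambda\hat D)^{-1}\hat\Lambda\hat\Sigma\hat\Lambda^T(\hat\Lambda\hat D)^{-1}.
$$

If any step is undefined, report the CC estimator. We call $\hat\theta$ the *stratum-augmented complete case* (SACC) estimator. It is a one-step generalized method of moments estimator (Hansen, 1982) with Le Cam's discretization (van der Vaart, 1998, Section 5.7).

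Let $S_b=\sum_{i\in b}S(O_i)$. Define $\Lambda$ and $V_n$ like $\hat\Lambda$ and $\hat V$, using
$$
D=n^{-1}\sum_bE(\Phi_bS_b^T),\qquad\Sigma=n^{-1}\sum_bE(\Phi_b^{\otimes2}).
$$

## 5 Robustness, efficiency, and asymptotic properties

Unless stated otherwise, each result holds in both the right-censored and the missing covariate problems. The proofs are in the Supplementary Material.

**Theorem 1.** *Assume (1) and (A1), and fix $L$ and $M$. Uniformly over $\mathcal P_n(M)$,*
$$
V_n^{-1/2}\sqrt n(\hat\theta-\theta)\to_d\text{Normal}(0,I),\qquad \hat V-V_n\to_p0,\qquad V_n\le\mathcal I_{{\rm CC},n}^{-1},
$$
*and the eigenvalues of $V_n$ are bounded away from $0$ and $\infty$.*

*There is a sequence $L_n\to\infty$, depending only on $m,\Theta,\mathcal Z$ and the list $(\psi_j)$, such that these statements hold with $L=L_n$ for every $M$. If only residual and pair functions are used, (A2) can be dropped, so that $F_z$ and $G_z$ are arbitrary.*

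Thus the SACC estimator has the robustness to nuisance distributions that Vazquez et al. (2024) established for the CC and IPW estimators. Its Wald intervals are asymptotically valid uniformly over $\mathcal P_n(M)$.

We next compare it with all other estimators. Let $\mathcal H_\varepsilon(\eta)$ be the set of maps $\eta'$ for which $dF'_z/dF_z$ and $dG'_z/dG_z$ lie in $[1-\varepsilon,1+\varepsilon]$ for every $z$. Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets. For an estimator $\check\theta$, put
$$
\mathcal R_n(\check\theta;\varepsilon,H)=\sup\big[E_{\theta,\eta'}\,\ell\{\sqrt n(\check\theta-\theta)\}:\ |\theta-\theta_0|\le H/\sqrt n,\ \eta'\in\mathcal H_\varepsilon(\eta)\big].
$$

**Theorem 2.** *Assume (1), (A1)–(A3) and (B1)–(B3) at $(\theta_0,\eta)$. Let $\mathcal I_*=E\{\mathcal I_K(Z)\}$ and $\xi\sim\text{Normal}(0,\mathcal I_*^{-1})$.*

*(i) For every sequence of estimators and every $\varepsilon\in(0,1)$,*
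$$
\sup_H\liminf_n\mathcal R_n(\check\theta;\varepsilon,H)\ge E\ell(\xi).
$$

*(ii) The SACC estimator with $L=L_n$ satisfies $\sqrt n(\hat\theta-\theta_0)\to_d\xi$, and*
$$
\lim_{\varepsilon\downarrow0}\sup_H\limsup_n\mathcal R_n(\hat\theta;\varepsilon,H)=E\ell(\xi).
$$

Part (i) holds for every fixed $\varepsilon$. Knowing the nuisance distributions to within a small relative error therefore does not lower the bound. The next theorem evaluates it.

**Theorem 3.** *Assume (1), (A1), (A2), (B1) and (B2), and fix $z$.*

*(i) $\mathcal I_1=\mathcal I_{\rm CC}$.*

*(ii) For every $t$ with $t^T\mathcal I_{\rm CC}t>0$,*
$$
t^T\mathcal I_1t<t^T\mathcal I_2t<t^T\mathcal I_3t<\cdots<t^T\mathcal I_\infty t .
$$
*There are constants $0<c_1\le c_2<\infty$, not depending on $k$, such that*
$$
c_1/k\le t^T(\mathcal I_\infty-\mathcal I_k)t\le c_2/k .
$$

*(iii) In the missing problem, let $\pi=\mathrm{pr}(\Delta=1)$ and $s(Y)=E(S^F\mid Y)$. Define the operator $\mathcal Av=E[E\{v(Y)\mid X\}\mid Y]$. Put $\mathcal J(0)=0$ and, for $0<u\le1$,*
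$$
\mathcal J(u)=uE\{(S^F)^{\otimes2}\}+u(1-u)E\big([\{u+(1-u)\mathcal A\}^{-1}s]\,s^T\big).
$$
*Then $\mathcal I_\infty=\mathcal J(\pi)$, and $\mathcal I_k$ is the Bernstein polynomial*
$$
\mathcal I_k=\sum_{j=0}^k\binom kj\pi^j(1-\pi)^{k-j}\mathcal J(j/k).
$$

By part (ii), if every subject has at least one tied partner, then $\mathcal I_*-E\{\mathcal I_{\rm CC}(Z)\}$ is positive definite. The SACC estimator then improves on the CC estimator for every coefficient. Part (iii) says that a small stratum has the usual information, computed at its realized proportion of complete cases.

The sampling scheme of Vazquez et al. (2024) is a special case.

**Corollary 1.** *Let the $Z_i$ be independent draws from a fixed distribution, and let $z\mapsto\eta_z$ be measurable. Assume (1), (A1), (A2), (B1), (B2), and (A3) with the sample average replaced by the population average. Then Theorem 2 holds for almost every sequence $(Z_i)$, with*
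$$
\mathcal I_*=E\{\mathcal I_\infty(Z)1(Z\text{ is an atom})+\mathcal I_{\rm CC}(Z)1(Z\text{ is not an atom})\}.
$$
*For discrete $Z$, the SACC estimator attains the semiparametric bound. It is then at least as efficient as the CC estimator, and as the IPW, MACC and AIPW estimators computed with the true observation probabilities.*

For continuous $Z$, improving on the minimax risk of the CC estimator requires an assumption that links different values of $z$. One option is to replace ties by matches, as is done for treatment effects (Abadie and Imbens, 2006).

**Corollary 2.** *Assume (1) and (A1), with $d\le3$ and $m$ uniformly Lipschitz in $z$. Order the subjects along a Hilbert curve and cut them into blocks of size $L$. Use only residual and pair functions. Evaluate $S^F$ and $\rho_h$ at each subject's own $z_i$, and the monomials at the first $z_i$ in the block.*

*Then the conclusions of Theorem 1 hold, for a suitable $V_n$, over the members of $\mathcal P_n(M)$ for which $z\mapsto\eta_z$ is $M$-Lipschitz. If (B1)–(B3) also hold and $L_n\to\infty$ slowly enough, the limiting variance is $[E\{\mathcal I_\infty(Z)\}]^{-1}$.*

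## 6 Discussion

Under our conditions, the cost of full robustness is determined by the ties in $Z$. This suggests the following guidance.

1. **Large strata.** The SACC estimator reaches the semiparametric bound with no nuisance model, and the residual and pair functions suffice.
2. **Many small strata.** The semiparametric bound is unattainable in the sense of Theorem 2, and the CC estimator is inefficient. The SACC estimator attains the correct bound.
3. **No ties.** The CC estimator is minimax unless the nuisance distributions are restricted across values of $Z$.

We have not used the ordering in Theorem 2 of Vazquez et al. (2024), one part of which needs qualification. With a constant probability of missingness, the IPW and CC estimators coincide. The variance ordering CC $\le$ AIPW $<$ IPW cannot hold in that case.

Our results have limits. Unlike the CC estimator, the SACC estimator relies on noninformative censoring. The sequence $L_n$ and the transported functions are obtained by existence arguments. With fixed $L$ and only residual and pair functions, the estimator is explicit and Theorem 1 applies, but we do not claim that it attains $\mathcal I_*$. All results are asymptotic, and we report no simulations.

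---

# Supplementary Material

We write $\lesssim$ for inequality up to a constant. Within a stratum, $\bar F(c)=\mathrm{pr}(X>c)$, $\bar G(c)=\mathrm{pr}(C>c)$ and $\pi(x)=\mathrm{pr}(C\ge x)$.

## S.1 Properties of the estimating functions

The law of $(W,\Delta)$ does not involve $\theta$. Given $(W,\Delta)$, the density $p_\theta$ of $Y$ is a mixture of normal densities with bounded means, and the mixing law is free of $\theta$. Hence $|\partial_\theta^jp_\theta|\lesssim(1+y^2)^jp_\theta$ for $j\le3$. Write $p_\theta$ also for the product over a block of fixed size $k$. Taylor's theorem gives, uniformly in $\theta,z,\eta$,
$$
\big\|\sqrt{p_{\theta'}}-\sqrt{p_\theta}-\tfrac12(\theta'-\theta)^TS^{(k)}\sqrt{p_\theta}\big\|_2\lesssim|\theta'-\theta|^2. \tag{S.1}
$$

Call a function of $(o_1,\dots,o_k;z,\theta)$ *tame* if it is bounded and is uniformly continuous in $(z,\theta)$, uniformly in the $o_i$.

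**Lemma S1.** *Fix $k$, $M$, and a coordinate $\psi_\theta$ of $\Phi_b(\theta)$.*

*(a) $E_{\theta,\eta}\psi_\theta=0$ for all $\theta$, $z$ and $\eta\in\mathcal H$.*

*(b) There is $r>0$ such that, for every $\varepsilon>0$, some tame $f$ satisfies $E_{\theta,\eta}(\psi_{\theta'}-f_{\theta'})^2\le\varepsilon$ for all $z$, all $\eta\in\mathcal H(M)$ and all $|\theta'-\theta|\le r$.*

*For the CC score and the residual and pair functions, $\eta$ may be arbitrary.*

*Proof.* (a) The CC score and $\rho_h$ have mean zero given all the $X_i$ and $C_i$. For $d_h$, note that
$$
(1-\Delta_i)1(W_i<W_j)=1\{C_i<C_j,\ C_i<\min(X_i,X_j)\},
$$
and $W_i=C_i$ on this event. Given the censoring times, exchanging $(X_i,Y_i)$ with $(X_j,Y_j)$ preserves the law and reverses the sign of $d_h$.

Both arguments condition on the censoring times. They therefore also cover the additional functions for the missing problem.

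For a transported function with $\omega\ne0$, the map $x\mapsto\pm m(x,z;\beta)/\sigma$ is an increasing $C^1$ map into $J$ with positive derivative. The transformed data follow the standard model, with $C=1$ playing the role of $+\infty$.

(b) The residual and pair functions, with or without indicators, are tame. For the CC score, truncate in $y$.

For a transported function, choose $r$ so that $\sigma/\sigma'\le(1+\kappa)/2$. On the support of $\omega$, $|\partial_xm|$ is bounded below. So the data transformed with $\theta'$ have, under $(\theta,\eta)$, a uniformly bounded density with respect to $\mu^k$. Approximating $v$ in $L^2(\mu^k)$ by a compactly supported continuous function gives the required tame $f$. ∎

Part (b) has three consequences, each of which holds for tame functions and passes to the limit.

- The squares $\psi_\theta^2$ are uniformly integrable.
- The moments $E(\Phi_b^{\otimes2})$ and $E(\Phi_bS_b^T)=E\{\Phi_b\sum_{i\in b}(S_i^F)^T\}$ are uniformly continuous in $(\theta,z,\eta)\in\Theta\times\mathcal Z\times\mathcal H(M)$.
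- Both $\psi_{\theta'}\sqrt{p_\theta}$ and $\psi_{\theta'}\sqrt{p_{\theta'}}$ tend to $\psi_\theta\sqrt{p_\theta}$ in $L^2$, uniformly as $|\theta'-\theta|\to0$.

By part (a), (S.1) and the last of these, we have uniformly
$$
E_\theta\psi_{\theta'}=-\int\psi_{\theta'}(\sqrt{p_{\theta'}}+\sqrt{p_\theta})(\sqrt{p_{\theta'}}-\sqrt{p_\theta})
=-E_\theta(\psi_\theta S^{(k)})^T(\theta'-\theta)+o(|\theta'-\theta|). \tag{S.2}
$$

## S.2 Proof of Theorem 1

Fix $L$ and $M$. To prove uniformity, we work along an arbitrary sequence of members of $\mathcal P_n(M)$.

### S.2.1 Consistency

Let $\mathrm{SS}(\beta')=n^{-1}\sum_i\Delta_i\{Y_i-m(W_i,z_i;\beta')\}^2$. By (A3),
$$
E\,\mathrm{SS}(\beta')-E\,\mathrm{SS}(\beta)\ge|\beta'-\beta|^2/M.
$$
The gradient of $\mathrm{SS}-E\,\mathrm{SS}$ is an average of independent centered terms. These are Lipschitz in $\beta'$, with envelopes and Lipschitz constants bounded in $L^2$. By the usual chaining bound, the supremum of this gradient over $\mathcal B$ is $O_p(n^{-1/2})$. Hence
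$$
|\hat\beta_{\rm CC}-\beta|^2/M\le O_p(n^{-1/2})\,|\hat\beta_{\rm CC}-\beta|.
$$
Condition (A3) also bounds $n^{-1}\sum_iE\Delta_i$ below, so the residual variance is root-$n$ consistent. Thus $\tilde\theta-\theta=O_p(n^{-1/2})$.

Letting $\beta'\to\beta$ in (A3) shows that the block diagonal matrix $\mathcal I_{{\rm CC},n}$ has eigenvalues bounded away from zero.

### S.2.2 Comparison with the CC estimator

The top block of $D$ and the top left block of $\Sigma+\Gamma$ both equal $\mathcal I_{{\rm CC},n}$. Since $\Sigma$ is bounded and $\Gamma$ is positive on the other coordinates, $\Sigma+\Gamma$ has a bounded inverse.

Put $A_n=\Lambda D$. Then
$$
t^TA_nt=\sup_c\{2c^TDt-c^T(\Sigma+\Gamma)c\}. \tag{S.3}
$$
Taking $c=(t^T,0)^T$ gives $A_n\ge\mathcal I_{{\rm CC},n}$. Also $\Lambda\Sigma\Lambda^T\le\Lambda(\Sigma+\Gamma)\Lambda^T=A_n$. Therefore
$$
V_n\le A_n^{-1}\le\mathcal I_{{\rm CC},n}^{-1}. \tag{S.4}
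$$

The functions $\Upsilon_b=A_n^{-1}\Lambda\Phi_b$ satisfy $n^{-1}\sum_bE(\Upsilon_bS_b^T)=I$. The matrix Cauchy–Schwarz inequality gives
$$
V_n\ge\Big\{n^{-1}\sum_bE(S_b^{\otimes2})\Big\}^{-1}. \tag{S.5}
$$
So the eigenvalues of $V_n$ are bounded above and below by constants free of $L$.

### S.2.3 Asymptotic normality

Let $\theta'=\theta+O(n^{-1/2})$ be deterministic. The blocks are independent, so by Lemma S1 the variance of $\sqrt n\{\bar\Phi(\theta')-\bar\Phi(\theta)\}$ tends to zero. Combining this with (S.2), and using the weak law for uniformly integrable arrays,
$$
\bar\Phi(\theta')=\bar\Phi(\theta)-D(\theta'-\theta)+o_p(n^{-1/2}),\qquad n^{-1}\sum_b\Phi_b(\theta')^{\otimes2}=\Sigma+o_p(1). \tag{S.6}
$$

With arbitrarily high probability, $\tilde\theta$ is one of a bounded number of grid points. So (S.6) also holds at $\tilde\theta$ and at $\tilde\theta+n^{-1/2}e_j$. It follows that $\hat D-D$, $\hat\Sigma-\Sigma$ and $\hat V-V_n$ are $o_p(1)$, and that
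$$
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_b\Upsilon_b+o_p(1).
$$
Uniform integrability gives Lindeberg's condition, and hence the normal limit.

To choose $L_n$, consider the estimator of level $L$. Add $E\min(1,|\hat V-V_n|)$ to the bounded Lipschitz distance between its standardized law and $\text{Normal}(0,I)$. Let $e_n(L)$ be the supremum of this sum over $\mathcal P_n(L)$. We have shown that $e_n(L)\to0$ for each $L$. Hence some $L_n\to\infty$ has $\max_{L\le L_n}e_n(L)\to0$. This sequence works for every $M$, because eventually $\mathcal P_n(M)\subset\mathcal P_n(L_n)$.

Condition (A2) entered only through Lemma S1, which proves the last claim. ∎

## S.3 Proof of Theorem 3

We prove Theorem 3 before Theorem 2, which uses the two lemmas of this section. Fix $z$ and $\theta_0$, and write $m(x)=m(x,z;\beta_0)$.

By (B2), every $\eta'\in\mathcal H$ has the form $dF'=(1+a)dF$, $dG'=(1+b)dG$, with $a,b$ bounded and of mean zero. One of $X$ and $C$ is always observed, so the likelihood ratio of a block is
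$$
Q_{\eta'}=\prod_{i\le k}(1+\tilde a_i)(1+\tilde b_i),\qquad \tilde a=E\{a(X)\mid O\},\quad\tilde b=E\{b(C)\mid O\}. \tag{S.7}
$$
Let $\mathcal N_k$ be the closed span of these ratios. Then $\mathcal U_k=\mathcal N_k^\perp$, and
$$
k\,t^T\mathcal I_kt=\sup_{\psi\in\mathcal U_k}E(2\psi\,t^TS^{(k)}-\psi^2)=\inf_{Q\in\mathcal N_k}E(t^TS^{(k)}-Q)^2. \tag{S.8}
$$

Scale $a$ and $b$ in (S.7) and extract coefficients. This shows that $\mathcal N_k$ contains $\sum_i\tilde a_i$, $\sum_i\tilde b_i$ and their product. So $S^{(k)}$ may be replaced in (S.8) by $\sum_iS_{\rm eff}(O_i)$. In particular, $\mathcal I_k\le\mathcal I_\infty$.

### S.3.1 Large strata

**Lemma S2.** *For each $t$, there are $f_1$ in the closed span of the $\rho_h$ in $L^2(P)$ and $f_2$ in the closed span of the $d_h$ in $L^2(P^2)$ such that*
$$
t^TS_{\rm eff}(O_1)=f_1(O_1)+E\{f_2(O_1,O_2)+f_2(O_2,O_1)\mid O_1\}. \tag{S.9}
$$

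*Proof.* Put $\psi=t^TS_{\rm eff}$. Orthogonality to $\mathcal T$ gives $E(\psi\mid X)=E(\psi\mid C)=0$.

Direct integration gives $E(\tilde b\mid X,Y)=0$, so every $\tilde b$ is orthogonal to $S$ and to every $\tilde a$. By (B2), the map $a\mapsto\tilde a$ is bounded below on $L^2(F)$ and so has closed range. Hence
$$
\psi=E\{t^TS^F-a(X)\mid O\}\quad\text{for some }a\in L^2(F).
$$

Let $\psi^0(W,Y)$ be the value of $\psi$ when $\Delta=0$. A ratio of two $\phi_\sigma$ densities with bounded means grows at most exponentially in $|y|$. Thus, for some $c_0$,
$$
|\psi^0(c,y)|\lesssim\alpha(c)e^{c_0|y|},\qquad\alpha(c)=1+(1-c)^{-1}\int_c^1|a(x)|\,dx .
$$
We have $\int_{[0,1)}\alpha^2dG<\infty$. This follows from Hardy's inequality in the right-censored problem and is immediate in the missing problem.

We now use a decomposition of the type introduced by Robins and Rotnitzky (1992). Put
$$
\chi(c,y)=\pi(c)^{-1}\int_{[0,c)}\psi^0(c',y)\,dG(c'),\qquad g=\psi^0+\chi .
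$$
Then $\int_{[0,c)}g\,dG/\bar G=\chi(c,\cdot)$. This is checked by differentiation in the right-censored problem, and directly in the missing problem. Therefore
$$
\zeta:=(1-\Delta)g(W,Y)-\int_{[0,W)}g(c,Y)\frac{dG(c)}{\bar G(c)}=(1-\Delta)\psi^0(W,Y)-\Delta\chi(X,Y).
$$
The second expression shows that $E(\zeta\mid X,Y)=0$. So $f_1=\psi-\zeta$ vanishes when $\Delta=0$ and has mean zero given $X$. It thus equals $\rho_h$ for a square integrable $h$, and lies in the stated span.

Since $E(f_1\mid C)=0$, we also have $E(\zeta\mid C)=0$. Put $q(c)=E\{1(X>c)g(c,Y)\}$. By the first expression for $\zeta$,
$$
q(c)=\int_{[0,c)}q\,dG/\bar G\quad\text{for }G\text{-almost every }c<1 .
$$
Gronwall's inequality gives $q=0$.

Take $h=g/(\bar F\bar G)$ and $f_2=d_h$. Since $q=0$, the conditional means of $d_h(O_1,O_2)$ and $d_h(O_2,O_1)$ given $O_1$ are the two terms that define $\zeta$. This proves (S.9). Finally,
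$$
Ed_h^2\le4\int_{[0,1)}\bar F^2\bar G\,E\{h(c,Y)^2\mid X>c\}\,dG\lesssim\int_{[0,1)}\alpha^2\,dG<\infty .
$$
The first inequality also shows that $h\mapsto d_h$ is continuous on $L^2$ of a finite measure. The functions $h$ of Section 3 are dense in that space, so $f_2$ lies in the stated span. ∎

For any $f_1,f_2$ in these spans and $k\ge2$, define
$$
U_k=\sum_if_1(O_i)+(k-1)^{-1}\sum_{i\ne j}f_2(O_i,O_j)\in\mathcal U_k .
$$
Let $f$ be the right side of (S.9), and let $f_3$ be the degenerate part of $f_2(O_1,O_2)+f_2(O_2,O_1)$. The decomposition of Hoeffding (1948) gives
$$
k^{-1}E(2U_k\,t^TS^{(k)}-U_k^2)=E(2f\,t^TS-f^2)-\frac{Ef_3^2}{2(k-1)}. \tag{S.10}
$$
With the choice in Lemma S2, the first term on the right is $t^T\mathcal I_\infty t$. By (S.8), this proves the upper bound $c_2/k$.

### S.3.2 Small strata and part (iii)

**Lemma S3.** *For each finite $k$, the coordinates of $\Pi(S^{(k)}\mid\mathcal U_k)$ lie in the closed span in $L^2(P^k)$ of the functions $\psi_j$, evaluated at $(z,\theta_0)$.*

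*Proof for the missing covariate problem.* Let $N=\sum_i\Delta_i$. Varying the observation probability in (S.7) shows that
$$
1(N=j)\sum_iE\{a(X_i)\mid O_i\}\in\mathcal N_k\quad\text{for all }j\le k\text{ and }a\in L^2(F), \tag{S.11}
$$
because the polynomials $\pi^j(1-\pi)^{k-j}$ are linearly independent.

The operator $\mathcal A$ is positive semidefinite. For $0<u\le1$ we may therefore put
$$
v_u=u\{u+(1-u)\mathcal A\}^{-1}s,\qquad a_u(X)=\frac{1-u}{u}E\{v_u(Y)\mid X\}.
$$
These satisfy $E\{a_u(X)\mid Y\}=s-v_u$. Define $\Psi=0$ if $N=0$. Otherwise set $u=N/k$ and
$$
\Psi=\sum_i[\Delta_i\{S_i^F-a_u(X_i)\}+(1-\Delta_i)v_u(Y_i)].
$$
For $N\ge1$ this can be rewritten as
$$
\Psi=\sum_i\Delta_iS_i^F+\frac1N\sum_{i\ne l}d_{v_u}(O_i,O_l)+\frac{k-N}N\sum_i\rho_{v_u}(O_i).
$$
So $\Psi$ lies in the closed span of the $\psi_j$, and hence in $\mathcal U_k$.

On $\{N=j\}$ with $j\ge1$, we have $S^{(k)}-\Psi=\sum_iE\{a_{j/k}(X_i)\mid O_i\}$. On $\{N=0\}$, we have $S^{(k)}-\Psi=\sum_is(Y_i)$. By (B1) and completeness of the normal family, $v\mapsto E\{v(Y)\mid X\}$ is injective. Its adjoint has dense range, so $s$ is a limit of functions $E\{a(X)\mid Y\}$. By (S.11), $S^{(k)}-\Psi\in\mathcal N_k$. Hence $\Psi$ is the projection. ∎

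Given the $\Delta_i$, the scores $S(O_i)$ are independent with mean zero. So, for $N\ge1$,
$$
E\{\Psi (S^{(k)})^T\mid N\}=N\,E\{(S^F)^{\otimes2}\}+(k-N)E(v_us^T)=k\mathcal J(N/k).
$$
Averaging over $N$ gives the formula for $\mathcal I_k$ in part (iii). The function $\mathcal J$ is bounded and is continuous at $\pi$, so its Bernstein polynomials converge there. Since $\mathcal I_k\to\mathcal I_\infty$ by Section S.3.1, we get $\mathcal I_\infty=\mathcal J(\pi)$.

*Proof of Lemma S3 for the right-censored covariate problem.* We show that the transported functions span a dense subspace of $\mathcal U_k$. By (B1), we may work on the standard time scale. There $Y=X+\text{Normal}(0,1)$, and $X$ ranges over an interval $J_0$ with midpoint $x_0$.

Take $\psi\in\mathcal U_k$ and $\lambda\in[1/2,1)$. Put $T_\lambda x=x_0+\lambda(x-x_0)$ and
$$
\psi^\lambda(y,w,\delta)=E\,\psi\big(T_\lambda y+\sqrt{1-\lambda^2}\,\epsilon,\ T_\lambda w,\ \delta\big).
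$$
Here $T_\lambda$ acts on each of the $k$ coordinates, and $\epsilon\sim\text{Normal}(0,I_k)$. Choose $J$ with rational endpoints such that $J_0\subset\operatorname{int}J$ and $T_\lambda J\subset\operatorname{int}J_0$.

*Unbiasedness.* Suppose $(Y,X,C)$ follows the standard model on $J$. Then
$$
T_\lambda Y+\sqrt{1-\lambda^2}\,\epsilon=T_\lambda X+\text{Normal}(0,1),
$$
and the laws of $T_\lambda X$ and $T_\lambda C$ correspond to a member of $\mathcal H$. So $\psi^\lambda$ has mean zero throughout the standard model on $J$.

*Integrability.* Choose $\tau<1$ with $2\tau^2-1>\lambda^2$. For $w\in T_\lambda J$, (B2) shows that the density of $P$ is at least a constant times $\phi_\tau(y)$. Hence
$$
B(w,\delta)=\int\psi(y,T_\lambda w,\delta)^2\prod_i\phi_\tau(y_i)\,dy
$$
is integrable over $w\in J^k$. The Cauchy–Schwarz inequality and a Gaussian integral give
$$
(\psi^\lambda)^2\lesssim B(w,\delta)\prod_i\exp\Big\{\frac{(T_\lambda y_i)^2}{2\tau^2-1+\lambda^2}\Big\}.
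$$
The coefficient of $y_i^2$ in the exponent is less than $1/2$. So $\psi^\lambda\in\mathcal V(k,J,\kappa)$ for some rational $\kappa>1$.

The law $P$ has a bounded density with respect to $\mu$, and some $\omega$ is nonzero at $(z,\theta_0)$. Thus $\psi^\lambda$ lies in the closed span of the transported functions in $L^2(P^k)$.

*Convergence.* Under $P$, the randomized transformation above produces a law whose density with respect to $P$ is bounded uniformly in $\lambda$, by (A2) and (B2). By Jensen's inequality, the operators $\psi\mapsto\psi^\lambda$ are uniformly bounded on $L^2(P^k)$. As $\lambda\uparrow1$, they converge to the identity on bounded continuous functions, which are dense. Hence $\psi^\lambda\to\psi$. ∎

### S.3.3 Parts (i) and (ii)

*One subject.* By (S.7), $\psi\in\mathcal U_1$ if and only if $E(\psi\mid X,C)=0$. Let $\psi^0$ be the value of such a $\psi$ when $\Delta=0$. For $G$-almost every $c<1$,
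$$
\int\psi^0(c,y)\phi_\sigma\{y-m(x)\}\,dy=0\quad\text{for almost every }x>c .
$$
By (B1) and completeness, $\psi^0=0$. So $\mathcal U_1$ consists of the functions $\Delta h(X,Y)$ with $E(h\mid X)=0$. The projection of $S$ onto this space is $\Delta S^F$, which proves (i).

*From one subject to two.* The function $\psi=t^T(\Delta_1S_1^F+\Delta_2S_2^F)$ lies in $\mathcal U_2$ and gives the value $2t^T\mathcal I_1t$ in (S.8). Suppose $t^T\mathcal I_2t=t^T\mathcal I_1t$. Then $\psi$ is the projection of $t^TS^{(2)}$ onto $\mathcal U_2$.

Each $d_h$ lies in $\mathcal U_2$. It is also orthogonal to $S^{(2)}$, because its mean is zero at every $\theta$. Hence
$$
0=E(d_h\psi)=-\int_{[0,1)}\bar F(c)\,E\{1(X>c)\pi(X)h(c,Y)\,t^TS^F\}\,dG(c)
$$
for all $h$. So, for $G$-almost every $c<1$ and all $y$,
$$
\int_c^1\pi(x)\,t^T\partial_\theta\phi_\sigma\{y-m(x)\}\,dF(x)=0 .
$$

Write $t=(t_\beta^T,t_\sigma)^T$. Let $p$ be the density of the image of $1(x>c)\pi(x)dF(x)$ under $m$. Let $e$ be $t_\beta^T\partial_\beta m$, regarded as a function of the value of $m$. Taking Fourier transforms in the last display gives
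$$
t_\sigma\sigma\,p'=e\,p\quad\text{as distributions on }\mathbb R .
$$
The right side is bounded. The function $p$ has jumps, because it is bounded below on an interval and vanishes outside it. So $t_\sigma=0$, and then $t_\beta^T\partial_\beta m=0$ on $(c,1]$.

We can take $c$ equal to zero in the missing problem, and arbitrarily close to zero in the right-censored problem. Hence $t^TS^F=0$, which contradicts $t^T\mathcal I_{\rm CC}t>0$.

*From $k\ge2$ subjects to $k+1$.* Let $\psi=\Pi(t^TS^{(k)}\mid\mathcal U_k)$, which is symmetric. Put
$$
\psi'=k^{-1}\sum_{j=1}^{k+1}\psi(O_i:i\ne j)\in\mathcal U_{k+1}.
$$
Then $E(\psi'\,t^TS^{(k+1)})=(k+1)t^T\mathcal I_kt$. The squared norm of the order-$r$ Hoeffding component of $\psi'$ is $(k+1)(k+1-r)/k^2$ times that of $\psi$. Hence
$$
E\psi'^2\le(k+1)t^T\mathcal I_kt ,
$$
with equality only if $\psi=\sum_if(O_i)$ for some $f$.

By (S.8), $t^T\mathcal I_{k+1}t\ge t^T\mathcal I_kt$, and equality forces this additive form. In that case $f\in\mathcal U_1$, so $t^T\mathcal I_kt\le t^T\mathcal I_1t$. By induction on $k$, this is impossible.

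*The lower bound $c_1/k$.* Since $t^T\mathcal I_\infty t>t^T\mathcal I_1t$, we have $t^TS_{\rm eff}\notin\mathcal U_1$. By (S.7), some bounded $a,b$ of mean zero give $\gamma=E(t^TS_{\rm eff}\,\tilde a\tilde b)\ne0$. The function $Q=(\sum_i\tilde a_i)(\sum_i\tilde b_i)\in\mathcal N_k$ satisfies
$$
E\Big\{Q\sum_it^TS_{\rm eff}(O_i)\Big\}=k\gamma,\qquad EQ^2\lesssim k^2 .
$$
Using the best multiple of $Q$ in (S.8) gives
$$
k\,t^T\mathcal I_kt\le k\,t^T\mathcal I_\infty t-k^2\gamma^2/EQ^2\le k\,t^T\mathcal I_\infty t-c_1 .\qquad∎
$$

## S.4 Proof of Theorem 2

By (A3), (B3) and Theorem 3, $\mathcal I_*\ge\lim_n\mathcal I_{{\rm CC},n}>0$. Let $\nu_k(\cdot)=\mathrm{pr}(Z\in\cdot,K=k)$. We use one approximation principle in both parts.

**Lemma S4.** *Let $g,f_1,f_2,\dots$ be measurable functions of $z$ and the data, with conditional second moments bounded in $z$. Suppose that, for each $z$, $g(z,\cdot)$ lies in the closed span of the $f_j(z,\cdot)$. Then finite sums $\sum_j\gamma_j(z)f_j$ with polynomial $\gamma_j$ approximate $g$ in mean square, integrated over any finite measure on $\mathcal Z$.*

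*Proof.* Project $g$ onto the closure of these sums. For almost every $z$, the residual lies in the closed span of the $f_j(z,\cdot)$. Polynomials are dense in $L^2$ of the measure, so for almost every $z$ the residual is also orthogonal to every $f_j(z,\cdot)$. It is therefore zero. ∎

The projections to which we apply this lemma have measurable versions, by Gram–Schmidt orthogonalization of a countable spanning family.

### S.4.1 The lower bound

For continuous $a,b$ on $[0,1]$, let $\eta[a,b]$ have densities $1+a-\int a\,dF$ and $1+b-\int b\,dG$ with respect to $F$ and $G$. Take a uniformly dense sequence $(a_j,b_j)$ among the pairs bounded by $\varepsilon/2$. Let $Q_j$ be the likelihood ratio of a stratum under $\eta_z[a_j,b_j]$.

The ratio (S.7) is a polynomial in the scales of $a$ and $b$, and bounded functions are bounded almost everywhere limits of continuous functions. So the $Q_j$ span a dense subspace of $\mathcal N_k$, however small $\varepsilon$ is. Since $\Pi(S^{(k)}\mid\mathcal N_k)$ has mean zero, it lies in the closed span of the $Q_j-1$.

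Using Lemma S4, make the following choices in order.

1. Choose continuous vector functions $a(x,z)$ and $b(c,z)$ such that $S-\{E(a+b\mid O)-E(a+b)\}$ is close to $S_{\rm eff}$ in mean square under $\nu_\infty$.
2. Choose $K_0$ such that $\mathrm{pr}(K_0<K<\infty)$ is small.
3. For $k\le K_0$, choose polynomial vectors $\gamma_{jk}(z)$, $j\le j_0$, such that $S^{(k)}-\sum_j\gamma_{jk}(Q_j-1)$ is close to $\Pi(S^{(k)}\mid\mathcal U_k)$ in mean square under $\nu_k$.

Fix $\delta\in(0,1)$ and define a parametric model with $\theta=\theta_0+\vartheta$, as follows.

- A stratum of size greater than $K_0$ receives $\eta_z[-\vartheta^Ta,-\vartheta^Tb]$.
- A stratum of size $k\le K_0$ receives $\eta_z[a_j,b_j]$ with probability $w_j=\delta/j_0-\vartheta^T\gamma_{jk}(z)$, and $\eta_z$ with the remaining probability $w_0$.

The draws are independent across strata. Different strata have different values of $z$, so for small $\vartheta$ every draw defines a member of $\mathcal H_\varepsilon(\eta)$. The risk in this model at $|\vartheta|\le H/\sqrt n$ is therefore at most $\mathcal R_n$.

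Let $S_j^{(k)}$ be the score under $\eta_z[a_j,b_j]$, and put $S_0^{(k)}=S^{(k)}$ and $Q_0=1$. At $\vartheta=0$, a small stratum has density $\sum_{j\ge0}w_jQ_j$ with respect to $P^k$, and score
$$
\frac{\sum_{j\ge0}w_jQ_jS_j^{(k)}-\sum_{j\ge1}\gamma_{jk}(Q_j-1)}{\sum_{j\ge0}w_jQ_j}.
$$
The $Q_j$ are bounded above and below. So, as $\delta\to0$, the information of this stratum converges uniformly to the second moment of the function in step 3. A subject in a large stratum has the score in step 1.

For fixed $\delta$, the information per subject is a bounded continuous function of $(z,k,\eta_z)$. Indeed, under (B2) the conditional expectations involved are pointwise continuous in $(z,\eta_z)$ and bounded by a polynomial in $|y|$. By (B3), the average information converges to a matrix $\mathcal I'$. The choices above make $\mathcal I'$ as close to $\mathcal I_*$ as we wish.

The small strata and the subjects in large strata are independent units. The first three $\vartheta$-derivatives of their log-likelihoods are bounded by a fixed polynomial in the outcomes. Taylor's theorem and Lyapunov's theorem give local asymptotic normality with information $\mathcal I'$.

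For such a model, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of estimators satisfies
$$
\sup_H\liminf_n\sup_{|\vartheta|\le H/\sqrt n}E_\vartheta\,\ell\{\sqrt n(\check\theta-\theta_0-\vartheta)\}\ge E\,\ell\{\text{Normal}(0,\mathcal I'^{-1})\}.
$$
Letting $\mathcal I'\to\mathcal I_*$ proves (i).

### S.4.2 Attainment

Let $k_i'$ be the size of the block of subject $i$. It equals $k_i$ when $k_i\le L_n$. For each $K_0$, the fraction of subjects with $k_i>L_n$ and $k_i'\le K_0$ is at most $K_0/L_n$. So (B3) also holds with $k_i'$ in place of $k_i$.

Fix $\delta>0$ and a unit vector $t$. We construct a test function $g_k$ for each block size $k$. We do this for the coordinate vectors and extend linearly, so that all bounds are uniform in $t$.

1. By Lemmas S2 and S4, choose finite combinations $f_1$ of the $\rho_h$ and $f_2$ of the $d_h$, with polynomial coefficients, such that the right side of (S.9) is within $\delta$ of $t^TS_{\rm eff}$ in mean square under $\nu_\infty$.
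2. Choose $K_0\ge1$, and put $g_k=U_k$ for $k>K_0$. The quantity (S.10) is bounded in $k$ and $z$. We take $K_0$ so large that both it and $t^T\mathcal I_Kt$ contribute at most $\delta$ in absolute value on $\{K_0<K<\infty\}$.
3. For $k\le K_0$, use Lemmas S3 and S4 to choose a finite combination $g_k$ of the $\psi_j$ within $\delta/K_0$ of $\Pi(t^TS^{(k)}\mid\mathcal U_k)$ in mean square under $\nu_k$.

For large $n$, there is a vector $c$ with $c^T\Phi_b=g_{|b|}$ for every block. It has $O(L_n)$ nonzero entries, all bounded, so $c^T\Gamma c\to0$. By (S.3), at any $(\theta,\eta')$,
$$
t^TA_nt\ge n^{-1}\sum_iq(\theta,z_i,k_i',\eta'_{z_i})-o(1),\qquad q=k^{-1}E(2g_k\,t^TS^{(k)}-g_k^2).
$$

By Section S.1 and (S.10), $q$ is bounded and uniformly continuous on $\Theta\times\mathcal Z\times\{1,\dots,\infty\}\times\mathcal H(2M)$. By construction,
$$
Eq(\theta_0,Z,K,\eta_Z)\ge t^T\mathcal I_*t-O(\delta).
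$$
Hence, for small $\varepsilon$, each $H$, and large $n$, we have $A_n\ge\mathcal I_*-O(\delta)I$ throughout the neighborhood that defines $\mathcal R_n$. By (S.4),
$$
V_n\le\mathcal I_*^{-1}+O(\delta)I \tag{S.12}
$$
on that neighborhood, which lies in $\mathcal P_n(2M)$.

By Anderson's lemma, the expected loss under a centered normal law increases with the covariance matrix. Theorem 1 and (S.12), with $\delta\to0$, thus bound the limiting risk above by $E\ell(\xi)$. Part (i) gives equality.

It remains to show that $V_n\to\mathcal I_*^{-1}$ at $(\theta_0,\eta)$. The coordinates of $\Upsilon_b$ lie in $\mathcal U_{|b|}$, so $S_b$ may be replaced by its projection in (S.5). This gives
$$
V_n^{-1}\le n^{-1}\sum_i\mathcal I_{k_i'}(z_i).
$$
For each $k\le\infty$, $t^T\mathcal I_kt$ is an infimum of continuous functions of $(z,\eta_z)$, using the spanning families in Section S.4.1. Since $\mathcal I_k\le\mathcal I_\infty$, it is bounded and jointly upper semicontinuous in $(z,k,\eta_z)$. The portmanteau theorem gives $\limsup_n t^TV_n^{-1}t\le t^T\mathcal I_*t$. Together with (S.12), this proves $V_n\to\mathcal I_*^{-1}$. ∎

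## S.5 Proofs of the corollaries

*Corollary 1.* Almost surely, a value that is not an atom never repeats, and the count of every atom tends to infinity. Empirical laws converge weakly almost surely on separable metric spaces. So (B3) holds with $K=\infty$ on the atoms and $K=1$ elsewhere.

The left side of (A3) is a quadratic form in $\beta'-\beta$. Its matrix is an average of bounded terms that are equicontinuous in $(\beta,\beta')$. The uniform strong law gives (A3), with $2M$ in place of $M$, for all large $n$. Theorems 2 and 3(i) now give the formula for $\mathcal I_*$.

With the true probabilities, the estimating functions of the four named estimators have the form
$$
\Delta\,w(X,Z)S^F+\{1-\Delta/\pi(X,Z)\}\Psi(Y,Z),
$$
with $w=1$ or $w=1/\pi$. They have mean zero given $(X,Z)$ at every $\theta$. By Section S.3.1, $S-S_{\rm eff}=E\{a(X,Z)\mid O,Z\}$ for some $a$. So their influence functions $\Upsilon$ satisfy $E(\Upsilon S_{\rm eff}^T)=E(\Upsilon S^T)=I$. The Cauchy–Schwarz inequality gives $\mathrm{var}(\Upsilon)\ge[E\{\mathcal I_\infty(Z)\}]^{-1}$. ∎

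*Corollary 2.* A Hilbert curve filling a cube of dimension at most three is Hölder continuous with exponent $1/3$. So the block diameters $r_b$ satisfy $\sum_br_b^3\lesssim1$. By Hölder's inequality,
$$
\sum_br_b^2\lesssim n^{1/3},\qquad\sum_br_b\lesssim n^{2/3}.
$$

Fix $L$. The CC score and the residual functions are still exactly unbiased. For the pair functions,
$$
E\{d_h(O_i,O_j)+d_h(O_j,O_i)\}=\int u_{ij}(c)\{\bar G_{z_j}(c)\,dG_{z_i}(c)-\bar G_{z_i}(c)\,dG_{z_j}(c)\},
$$
where
$$
u_{ij}(c)=E[1(X_i>c,X_j>c)\{h(c,Y_i)-h(c,Y_j)\}].
$$
Both $\sup_c|u_{ij}(c)|$ and the total variation of the signed measure are $O(|z_i-z_j|)$. Hence $E\bar\Phi(\theta)=O(n^{-2/3})=o(n^{-1/2})$.

The pair functions do not depend on $\theta$, and the other coordinates are sums of one-subject functions. So (S.6) holds when the rows of $D$ for the pair functions are set to zero, as they are under exact ties. We define $V_n$ with this $D$.

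Now move every subject to the first value of $z$ in its block. Since $\sum_br_b=o(n)$, this changes $D$ and $\Sigma$ by $o(1)$ uniformly. So $V_n$ is within $o(1)$ of its value in the moved design, and is bounded below by (S.5) for that design. The rest of Section S.2 applies unchanged.

Add this difference in $V_n$ to $e_n(L)$, and choose $L_n=o(n^{1/3})$ as in Section S.2.3. The average displacement is $O(L_nn^{-1/3})$, which tends to zero. The blocks of the moved design thus satisfy (B3) with $K=\infty$. Section S.4.2 then needs only residual and pair functions, and gives $V_n\to[E\{\mathcal I_\infty(Z)\}]^{-1}$. ∎
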